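# Exponentially many changes of the reduced augmented system along the exact central path of a linear program with small data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The reduced augmented system of Chai and Toh retains the variables with $x_i>z_i$, and its symbolic factorization can be reused while this set stays the same. We ask how often the set can change along the exact central path. We construct linear programs with $n$ variables and $O(\log n)$-bit rational entries for which it changes $2^{\Omega(n)}$ times while the barrier parameter varies by a factor $1+O(1/n)$. At most $2^{O(n)}$ changes are possible. The examples come from a general theorem: the set can be made to follow the output signs of any arithmetic circuit in one variable, wherever the outputs have magnitude at least $1/2$. It follows that it is NP-hard to decide whether a given variable is retained somewhere on a given segment of the path, and PosSLP-hard to decide this at a given point. We also prove that such rapid oscillations must have a tiny amplitude. With a random threshold, the expected number of changes for $\mu_1\le\mu\le\mu_0$ is at most $\frac n2\ln(\mu_0/\mu_1)$. This order is attained when $\ln(\mu_0/\mu_1)$ is large and $n$ is at least a constant multiple of it.

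## 1 Introduction

Each iteration of an interior-point method (IPM) for linear programming (LP) solves a linear system that depends on the diagonal matrix $D=X^{-1}Z$. Chai and Toh [4] split the diagonal of $D$ into small and large entries, eliminate the variables with large entries, and solve the remaining reduced augmented system iteratively. Their implementation calls an entry small if it is less than one. The same test is a classical predictor of the optimal partition [9]. It determines the size and sparsity pattern of the matrix that their preconditioner factorizes, and they reuse the symbolic factorization whenever two consecutive partitions agree. The partition is eventually constant along the central path. We have not found a study of how often it can change before that.

Central paths that wind exponentially often are known, but the examples are exponentially large. Deza et al [6] force the path to visit all the vertices of a Klee–Minty cube by adding exponentially many redundant constraints. Allamigeon et al [1] obtain exponential total curvature with few constraints, using coefficients with exponentially many digits. In the other direction, the path can be followed approximately in a number of steps polynomial in the encoding length, or even in $n$ and the logarithm of a condition number of the constraint matrix [15]. Allamigeon et al [2] bound the number of changes of a coarser partition, attached to nearly straight segments of the path, by the straight line complexity. The degree of the algebraic curve containing the path is exponential in general [5], but it counts intersections on all branches of the curve. These results leave open whether the number of changes of the exact partition is polynomial in the encoding length.

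In this paper, we show that it is not. For every arithmetic circuit in one variable, we construct an LP with small rational data whose partition, on a short segment of the path, follows the signs of those outputs that are not close to zero. Chebyshev polynomials then give $2^{\Omega(n)}$ changes. To our knowledge, these are the first LPs of polynomial encoding length whose central path is shown to cross a hyperplane exponentially often. We also obtain two hardness results for the partition and one for the analytic center of a polytope.

The construction has two parts. The first is a system of inequalities in which the cubic terms of the barrier function perform multiplications on very small numbers. The second is needed because the test $D_i<1$ compares a slack with $\sqrt\mu$, and no slack of an LP equals $\sqrt\mu$ identically. We give an LP of linear size with a slack that agrees with $\sqrt\mu$ to doubly exponential accuracy on an interval.

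Several ideas are borrowed. Simulating multiplication by Taylor expansion at doubly exponentially small scales is a known technique for real constraint problems; see Miltzow and Schmiermann [10]. Chebyshev polynomials were used by Perrucci and Sabia [11] to prove the hardness of detecting real roots of circuits. Tarasov and Vyalyi [13] reduced the comparison of circuit values to semidefinite feasibility, and Disser and Skutella [7] showed that the path of the simplex method can encode NP-hard problems. Our second part is a self-dual LP in the sense of Tucker [14].

Our lower bounds for the fixed threshold concern the exact central path, and they make no prediction about a floating-point run. Section 6 proves that this limitation is inherent and determines the worst-case number of changes for a random threshold.

Throughout, $e$ is the vector of all ones, $\|\cdot\|$ is the 2-norm, and products and scalar functions of vectors are taken componentwise. All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

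Section 2 defines the partition and the circuits. Sections 3 and 4 give the two parts of the construction, and section 5 derives the main theorem and its consequences. Upper bounds are proved in section 6, and section 7 concludes.

## 2 Problem formulation

Consider the pair
$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+z=c,\ z\ge0\},$$
where $A\in\mathbb R^{m\times n}$ has full row rank and both problems are strictly feasible. The central path is the positive solution of the constraints together with $xz=\mu e$, for $\mu>0$. Equivalently, $y(\mu)$ is the unique stationary point of the strictly convex barrier function
$$-\frac{b^Ty}{\mu}-\sum_{i=1}^n\ln z_i(y),\qquad z(y)=c-A^Ty, \tag{1}$$
and $x=\mu/z$. We shall specify an LP by listing its slacks $z_i(y)$ and its objective. If $y\mapsto z(y)$ is injective and (1) has a minimizer, then the assumptions above hold.

On the path, $D_i=z_i/x_i=z_i^2/\mu$. The variables retained by the rule of [4] are therefore those in
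$$J(\mu)=\{i: D_i(\mu)<1\}=\{i: z_i(\mu)<\sqrt\mu\,\}. \tag{2}$$
A *change* is the event that one index enters or leaves $J(\mu)$.

A *circuit* of depth $d\ge1$ has nodes arranged in layers $0,\dots,d$. Layer 0 has two nodes, with values $1$ and $t$. Each node $j$ in a later layer has the value
$$f_j=\sum\sigma f_if_{i'}, \tag{3}$$
where the sum has one to three terms. In each term, $\sigma=\pm1$, and $i,i'$ are nodes of the preceding layer, possibly equal. Every layer has a designated *unit node* of value 1, whose only term after layer 0 is the square of the preceding unit node. Some $p\ge1$ other nodes of the last layer are *outputs*.

The *size* $s$ is the number of nodes. The *degree* of a node is the number of its own terms plus the number of its occurrences as a factor. The degree $q$ of the circuit is the largest degree of a node, so $q=O(s)$.

A straight-line program with operations $+,-,\times$ can be converted to a circuit of quadratic size. Each layer performs one operation and copies all earlier values by multiplying them by 1.

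## 3 A slack that follows the threshold

For each integer $k\ge1$, let $Q_k$ be a $4\times4$ integer matrix with $Q_k^TQ_k=kI$. By the four-square theorem, we may take the matrix of multiplication by an integer quaternion of squared length $k$. Fix $L\ge2$, split a vector $g\in\mathbb R^{4L}$ into blocks $g^1,\dots,g^L\in\mathbb R^4$, and define $U$ by
$$(Ug)^j=\frac{Q_{j(j+1)}}{j(j+1)}\big(g^1+\dots+g^j-j\,g^{j+1}\big)\quad(j<L),\qquad (Ug)^L=\frac{Q_L}{L}\big(g^1+\dots+g^L\big).$$
The vectors $(1,\dots,1,-j,0,\dots,0)/\sqrt{j(j+1)}$, together with $e/\sqrt L$, form the orthonormal Helmert basis of $\mathbb R^L$. Hence $U$ is a rational orthogonal matrix. Moreover, $Ue$ vanishes outside the last block, and $\|Ue\|=2\sqrt L$.

For $a\in\mathbb R^{4L}$, put $v=U(a-e)$. Consider the LP that minimizes $2e^Ta$, with slacks $a+v$ and $a-v$. Its barrier function is
$$G_\mu(a)=\frac{2e^Ta}{\mu}-\sum_{i=1}^{4L}\ln(a_i^2-v_i^2).$$
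We write $V=a_1+v_1$ for its first slack.

**Lemma 3.1** *Suppose $|1-1/\mu|\le1/(6\sqrt L)$. The value $V_0$ of $V$ at the minimizer of $G_\mu$ satisfies $|V_0-\sqrt\mu|\le8\cdot2^{-2^L}$.*

**Proof.** If $a>0$ and $a^2-v^2=\mu e$, then
$$\nabla G_\mu(a)=\frac2\mu\,(e-a+U^Tv)=0,$$
so $a$ is the minimizer. Let $\varphi(\xi)=\sqrt{1+\xi^2}-1$, so that $0\le\varphi(\xi)\le\xi^2/2$. The vectors $v=\sqrt\mu\,\xi$ and $a=\sqrt\mu\,(e+\varphi(\xi))$ satisfy $a^2-v^2=\mu e$. They satisfy $v=U(a-e)$ exactly when
$$\xi=U\varphi(\xi)+(1-\mu^{-1/2})\,Ue. \tag{4}$$
Since $|1-\mu^{-1/2}|\le|1-1/\mu|$, the last term has norm at most $1/3$. The right-hand side therefore maps the ball $\|\xi\|\le1/2$ into itself, and Brouwer's theorem gives a solution in this ball.

Let $\beta_j$ be the norm of the first $j$ blocks of this solution. For $j<L$, the first $j$ block rows of $U$ have norm one, involve only the first $j+1$ blocks, and annihilate $e$. Hence (4) gives $\beta_j\le\beta_{j+1}^2/2$. Since $\beta_L\le1/2$, we obtain $\beta_1\le2\cdot2^{-2^L}$. Finally,
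$$|V_0-\sqrt\mu|=\sqrt\mu\,|\xi_1+\varphi(\xi_1)|\le4\beta_1.\qquad\square$$

## 4 Linear programs that evaluate circuits

### 4.1 Construction

Take a circuit of size $s$ and depth $d$ with $p$ outputs. Put $d$ extra layers in front of it, each of which maps $(1,t)$ to $(1\cdot1,\ t\cdot1)$. The layers are now $0,\dots,2d$, and the original input layer is layer $d$. The extra layers will make the numbers small enough for the original circuit to be evaluated accurately.

They change the size and the degree by at most a constant factor. In this section, $q$ is the degree of the extended circuit and $q_j$ is the degree of node $j$. Set
$$\Lambda=4(q+1),\qquad K=C_0s,\qquad L=2d+\lceil\log_2K\rceil,$$
where $C_0$ is a sufficiently large absolute integer. In particular, $8\le\Lambda\le K$ and $L\le K$. We consider $\mu$ in the interval
$$\mathcal I=\{\mu:|1-1/\mu|\le3/K\},$$
and put $\tau=K(1-1/\mu)\in[-3,3]$. Lemma 3.1 applies on $\mathcal I$ and gives $3/4\le V_0\le2$.

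The dual variables are $a\in\mathbb R^{4L}$ and one variable $y_j$ for each node. We write $w_\ell$ for the variable of the unit node of layer $\ell$, and $u$ for the other variable of layer 0. The objective is to minimize $u/K+4p\,e^Ta$. The slacks are as follows.

1. For each term $\sigma f_if_{i'}$ of a node $j$, the four slacks $1+\epsilon_1y_i+\epsilon_2y_{i'}+\epsilon_3y_j$ with $\epsilon_1,\epsilon_2,\epsilon_3=\pm1$ and $\epsilon_1\epsilon_2\epsilon_3=\sigma$.
2. For each node $j$, $2(q-q_j+1)$ copies of the pair $1\pm y_j$.
3. The slacks $K+u$ and $K^2+w_0$.
4. $2p$ copies of every slack of section 3 other than $V$.
5. For each output $o$, the pair $V\pm y_o$.

Let $F(y)$ be the sum of the barrier terms from items 1 and 2. The full barrier function is
$$F(y)+\frac{u}{K\mu}-\ln(K+u)-\ln(K^2+w_0)+2p\,G_\mu(a)-\sum_o\ln\Big(1-\frac{y_o^2}{V^2}\Big). \tag{5}$$
The slacks determine $(y,a)$, and the point $(0,e)$ is strictly feasible. On the feasible set, $y$ is bounded and $a\ge0$, so the term $e^Ta$ makes (5) coercive. Thus the LP satisfies the assumptions of section 2.

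We shall need the expansion of $F$. Let $\lambda_\epsilon$ denote the four linear forms in item 1. Then
$$\sum_\epsilon\lambda_\epsilon=0,\qquad\sum_\epsilon\lambda_\epsilon^2=4(y_i^2+y_{i'}^2+y_j^2),\qquad\sum_\epsilon\lambda_\epsilon^3=24\sigma y_iy_{i'}y_j.$$
These identities also hold when $i=i'$. Each pair in item 2 contributes $y_j^2$, up to terms of fourth order. Consequently
$$F(y)=\frac\Lambda2\|y\|^2-8\sum_{\text{terms}}\sigma y_iy_{i'}y_j+R(y). \tag{6}$$
Here $R$ is the sum, over the slacks $1+\lambda$ in items 1 and 2, of
$$\psi(\lambda)=-\ln(1+\lambda)+\lambda-\lambda^2/2+\lambda^3/3.$$
Note that $|\psi'(\lambda)|\le2|\lambda|^3$ for $|\lambda|\le1/2$.

### 4.2 The central point

In the next three lemmas, $\mu\in\mathcal I$ and $(y,a)$ is the minimizer of (5).

**Lemma 4.1** *We have $0\le V-V_0\le V_0\max_o y_o^2/(V^2-y_o^2)$. In particular, $V\ge3/4$.*

**Proof.** Stationarity in $a$ gives
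$$\nabla G_\mu(a)=\vartheta\,\frac{\nabla V}{V},\qquad \vartheta=\frac1p\sum_o\frac{y_o^2}{V^2-y_o^2}\ge0.$$
Let $a^0$ minimize $G_\mu$, and let $z_i$ and $z_i^0$ be the slacks of section 3 at $a$ and at $a^0$. Then
$$\vartheta\,\frac{V-V_0}{V}=\big(\nabla G_\mu(a)-\nabla G_\mu(a^0)\big)^T(a-a^0)=\sum_i\frac{(z_i-z_i^0)^2}{z_iz_i^0}\ge\frac{(V-V_0)^2}{VV_0}.$$
Hence $0\le V-V_0\le\vartheta V_0$. $\square$

Let $r_\ell$ be the largest value of $|y_j|$ in layer $\ell$, with $r_{-1}=r_{2d+1}=0$. Let $\delta=1/(\Lambda K^2)$.

**Lemma 4.2** *We have $\|y\|_\infty\le4\delta$, $u=\delta\tau+O(\delta^2)$ and $w_0=\delta+O(\delta^2)$. For each node $j$ in a layer $\ell\ge1$,*
$$\frac{y_j}{\kappa_j}=\frac8\Lambda\sum_{\text{terms of }j}\sigma y_iy_{i'}+O(r_{\ell-1}^3), \tag{7}$$
*where $\kappa_j\in[1/2,1]$ if $j$ is an output and $\kappa_j=1$ otherwise.*

**Proof.** Fix $V$ at its optimal value, and regard (5) as a strictly convex function of $y$ alone. By (6), its stationarity equations for $\|y\|_\infty\le1/10$ can be written as
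$$y_j=\kappa_j(y)\Big(\frac8\Lambda\sum_{\text{terms of }j}\sigma y_iy_{i'}+\rho_j(y)+h_j(y)\Big), \tag{8}$$
where $\kappa_j$, $\rho_j$ and $h_j$ are the following continuous functions.

For an output, $\kappa_j=\Lambda/\big(\Lambda+2/(V^2-y_j^2)\big)$, which lies in $[1/2,1]$ by Lemma 4.1. For all other nodes, $\kappa_j=1$.

The function $\rho_j$ collects $-\partial_jR/\Lambda$ and the contributions of the cubic terms in which $j$ is a factor. Since $y_j$ occurs in $O(\Lambda)$ slacks, for $j$ in layer $\ell$ we have
$$\rho_j=O\big(r_\ell r_{\ell+1}+(r_{\ell-1}+r_\ell+r_{\ell+1})^3\big). \tag{9}$$

The function $h_j$ vanishes outside layer 0. For the two nodes of layer 0, it equals
$$\frac1\Lambda\Big(\frac1{K+u}-\frac1{K\mu}\Big)=\delta\big(\tau+O(|u|)\big)\qquad\text{and}\qquad\frac1{\Lambda(K^2+w_0)}=\delta\big(1+O(|w_0|)\big).$$

On the cube $\|y\|_\infty\le4\delta$, the right-hand side of (8) has magnitude at most $3\delta+O(\delta^2)\le4\delta$. By Brouwer's theorem, the cube contains a stationary point, and by uniqueness this is the minimizer. The formulas for $u$ and $w_0$ now follow from (8).

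Put $\bar r_\ell=\max_{k\ge\ell}r_k$. For $\ell\ge1$, equations (8) and (9) give $\bar r_\ell=O(\bar r_{\ell-1}^2)$, and hence $\bar r_\ell\le\bar r_{\ell-1}/2$. Therefore $\bar r_\ell=r_\ell$ for all $\ell$, and $r_\ell=O(r_{\ell-1}^2)$ for $\ell\ge1$. Substituting this into (9) gives $\rho_j=O(r_{\ell-1}^3)$, which proves (7). $\square$

**Lemma 4.3** *There is a continuous function $t(\mu)$ on $\mathcal I$, with $|t(\mu)-\tau|\le1/2$, such that every output $o$ satisfies*
$$\Big|\frac{y_o}{\kappa_ow_{2d}}-f_o(t(\mu))\Big|\le\frac18,\qquad|y_o|\le16^{2^d}w_{2d}.$$
*Moreover, $K^{-4^{d+1}}\le w_{2d}\le K^{-4^d}$.*

**Proof.** For $j$ in layer $\ell$, define $t_j=y_j/(\kappa_jw_\ell)$, and put $\omega_\ell=\Lambda w_\ell$.

We first consider a single layer. Suppose that $w_{\ell-1}>0$, that $|t_i|\le T$ on layer $\ell-1$ for some $T\ge1$, and that $\omega_{\ell-1}T^5$ is below a small absolute constant. Then $r_{\ell-1}\le Tw_{\ell-1}$, and (7) gives
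$$\frac{y_j}{\kappa_j}=\frac{8w_{\ell-1}^2}{\Lambda}\Big(\sum\sigma t_it_{i'}+O(\omega_{\ell-1}T^3)\Big).$$
For the unit node, the sum equals 1. In general it has magnitude at most $3T^2$. Hence
$$\frac4\Lambda w_{\ell-1}^2\le w_\ell\le\frac{16}\Lambda w_{\ell-1}^2,\qquad t_j=\sum\sigma t_it_{i'}+O(\omega_{\ell-1}T^5). \tag{10}$$
The inequalities imply $\omega_\ell\le\omega_{\ell-1}^2$ and $4w_\ell/\Lambda\ge(4w_{\ell-1}/\Lambda)^2$. Lemma 4.2 gives $\omega_0\le1/K$ and $4w_0/\Lambda\ge K^{-4}$. As long as (10) applies, we therefore have
$$K^{-4\cdot2^\ell}\le w_\ell\le\omega_\ell\le K^{-2^\ell}. \tag{11}$$

Next we consider the extra layers. In layer 0, $u/w_0=\tau+O(\delta)$. We apply (10) inductively with $T=4$. The normalized value of the non-unit node changes by $O(K^{-2^{\ell-1}})$ in layer $\ell$, and so by $O(1/K)$ in total. It thus stays within $1/2$ of $\tau$, which justifies the choice $T=4$. Let $t(\mu)$ be its value in layer $d$. This function is continuous because the central path is continuous and $w_d>0$.

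Finally we consider the original circuit. Put $T_k=16^{2^k}/4$, so that $T_0=4$ and $T_{k+1}=4T_k^2$. The exact values $f_j(t(\mu))$ in layer $d+k$ are bounded by $T_k$. We show by induction that the same holds for the $t_j$. By (11), for $0\le k<d$,
$$\omega_{d+k}T_k^5\le\eta:=(2^{20}/K)^{2^d}.$$
So (10) applies, and it bounds the values in the next layer by $3T_k^2+O(\eta)\le T_{k+1}$.

Let $E_k$ be the largest value of $|t_j-f_j(t(\mu))|$ in layer $d+k$. Then $E_0=0$ and $E_{k+1}\le6T_kE_k+O(\eta)$. Since $6T_k\le32^{2^k}$, we obtain
$$E_d=O\big(d\,32^{2^d}\eta\big)=O\big(d\,(2^{25}/K)^{2^d}\big)\le\frac18.$$
The bounds on $w_{2d}$ are (11) with $\ell=2d$. $\square$

## 5 Changes of the partition

**Theorem 1** *Given a circuit of size $s$, depth $d$ and degree $q$ with $p$ outputs, one can construct in polynomial time an LP satisfying the assumptions of section 2, an integer $K=\Theta(s)$, and an index $i_o$ for each output $o$, with the following properties.*

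*(a) The number of variables satisfies $s\le n=O(qs+p(d+\log s))$. Every entry of $A$, $b$ and $c$ is a fraction whose numerator and denominator are $O(s^2)$.*

*(b) On $\mathcal I=\{\mu:|1-1/\mu|\le3/K\}$ there is a continuous function $t(\mu)$, with $|t(\mu)-K(1-1/\mu)|\le1/2$, such that*
$$f_o(t(\mu))\ge\tfrac12\ \Longrightarrow\ i_o\in J(\mu),\qquad f_o(t(\mu))\le-\tfrac12\ \Longrightarrow\ i_o\notin J(\mu).$$

**Proof.** We take the LP of section 4.1. Part (a) follows by inspecting the list of slacks. The matrices $Q_k$ are needed only for $k\le L^2$, so they can be found by exhaustive search.

Let $i_o$ be the index of the slack $V-y_o$, and write $w=w_{2d}$. By Lemmas 4.1–4.3,
$$0\le V-V_0\le4\max_oy_o^2\le4\cdot256^{2^d}K^{-4^d}w\le\frac w{32}.$$
Since $2^L\ge4^dK\ge8+4^{d+1}\log_2K$, Lemmas 3.1 and 4.3 give
$$|V_0-\sqrt\mu|\le\frac{K^{-4^{d+1}}}{32}\le\frac w{32}.$$
Thus $|V-\sqrt\mu|\le w/16$.

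If $f_o(t(\mu))\ge1/2$, then Lemma 4.3 gives $y_o\ge\frac38\kappa_ow\ge\frac3{16}w$, and so $V-y_o<\sqrt\mu$. If $f_o(t(\mu))\le-1/2$, the same argument gives $V-y_o>\sqrt\mu$. The result follows from (2). $\square$

As $\mu$ runs through $\mathcal I$, the function $t(\mu)$ moves from at most $-5/2$ to at least $5/2$. Its first visits to the points of $[-2,2]$ therefore occur in increasing order. In what follows, $P_k$ denotes the $k$-fold iterate of the map $t\mapsto t^2-2$. It maps $[-2,2]$ onto itself and satisfies $P_k(2\cos\alpha)=2\cos(2^k\alpha)$.

**Corollary 5.1** *For every $k\ge1$, there are LPs with $O(\log n)$-bit rational entries having the following properties.*

*(a) An LP with $n=\Theta(k)$, in which one index enters or leaves $J(\mu)$ at least $2^k$ times on an interval $|\mu-1|=O(1/n)$.*

*(b) An LP with $n=O(k^2)$, in which $J(\mu)$ takes at least $2^k$ distinct values.*

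**Proof.** (a) The recursion $t\mapsto t\cdot t-1\cdot1-1\cdot1$ gives a circuit for $P_k$ of size $2k+2$ and bounded degree. The polynomial $P_k$ takes the values $2$ and $-2$ alternately at the $2^k+1$ points $2\cos(j\pi/2^k)$, $0\le j\le2^k$. Apply Theorem 1.

(b) Take the outputs $P_2,P_4,\dots,P_{2k}$. Copy each of them to the last layer alongside its own node of value 1. This gives size $O(k^2)$, depth $O(k)$ and bounded degree.

Every $v\in[-2,2]$ has the two preimages $\pm\sqrt{2+\sqrt{2+v}}$ under $P_2$, and both have magnitude between $\sqrt2$ and 2. Choosing preimages backwards from the last output, we realize every sign pattern at some $t\in[-2,2]$, with all outputs of magnitude at least $\sqrt2$. Apply Theorem 1. $\square$

The problem PosSLP [3] asks whether the integer computed from the constant 1 by a given straight-line program with operations $+,-,\times$ is positive. It is not known to be solvable in polynomial time.

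**Corollary 5.2** *The following statements hold under polynomial-time many-one reductions, for data with $O(\log n)$-bit rational entries.*

*(a) Given an LP, an index $i$ and a rational interval, it is NP-hard to decide whether $i\in J(\mu)$ for some $\mu$ in the interval.*

*(b) Given an LP and an index $i$, it is PosSLP-hard to decide whether $i\in J(1)$.*

*(c) Given a polytope with nonempty interior, described by $n$ inequalities, it is PosSLP-hard to decide whether a specified coordinate of its analytic center is positive.*

**Proof.** (a) We reduce from positive one-in-three satisfiability, which is NP-complete [12]. The task is to find $\xi\in\{-1,1\}^k$ such that $\xi_i+\xi_j+\xi_l+1=0$ for each of $h$ given triples. Put
$$W(\xi)=\sum_{i=1}^k(\xi_i^2-1)^2+\sum_{\text{triples}}(\xi_i+\xi_j+\xi_l+1)^2,\qquad f(t)=1-8W\big(P_N(t),P_{2N}(t),\dots,P_{kN}(t)\big),$$
where $N=O(\log(k+h))$ is chosen below. The polynomial $f$ has a circuit of polynomial size.

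Suppose $W(\xi)<1/4$ for some real $\xi$. Then every $\xi_i$ is within $1/2$ of its sign. For each triple, the sum of the three signs plus one is an even integer of magnitude less than 2, so it is zero. Hence, if the instance has no solution, then $f\le-1$ on the whole real line.

Suppose that it has a solution. The preimages under $P_N$ of any point of $[-2,2]$ come within $\epsilon=2\pi2^{-N}$ of both $1$ and $-1$. Choosing preimages backwards, we find $t\in[-2,2]$ for which all $k$ arguments of $W$ are within $\epsilon$ of the solution. For suitable $N$, this gives $W\le9(k+h)\epsilon^2\le1/16$, and so $f(t)\ge1/2$. Apply Theorem 1 with the interval $\mathcal I$.

(b) If the program computes the integer $Z$, apply Theorem 1 to a circuit for the constant $f=2Z-1$. Note that $1\in\mathcal I$.

(c) Use the circuit from (b), and keep only the terms $F(y)-\ln(K^2+w_0)$ of (5). This is the barrier function of a polytope with integer data. Its stationarity equations are (8) with every $\kappa_j=1$ and with $h_j=0$ for the variable $u$. The proofs of Lemmas 4.2 and 4.3 therefore apply with $\tau=0$. Thus $y_o$ has the sign of $2Z-1$ at the analytic center. $\square$

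## 6 Upper bounds and random thresholds

In this section, the LP may have arbitrary real data. The first result shows that the exponent in Corollary 5.1(a) has the right order. It is the usual degree argument; finer information on the degree is given in [5].

**Proposition 6.1** *For each $i$, the equation $D_i(\mu)=1$ has at most $2^n$ solutions $\mu>0$.*

**Proof.** The pairs $(x,z)$ satisfying the linear constraints form an affine space of dimension $n$. On this space, $xz=\mu e$ and $x_i=z_i$ are $n$ equations of degree at most two and one linear equation, in $n+1$ unknowns.

The Newton matrix is nonsingular on the central path. Hence, near a point of the path, the complex solutions of $xz=\mu e$ are given by the analytic continuation of the path. The function $x_i(\mu)-z_i(\mu)$ does not vanish identically, because the limit points of the path as $\mu\to0$ are strictly complementary [16]. Each of its zeros is therefore an isolated complex solution of the system. Bézout's theorem bounds the number of such solutions by $2^n$. $\square$

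The oscillations in Corollary 5.1(a) have doubly exponentially small amplitude. The next result shows that this must be so in any example with exponentially many crossings on a short interval.

**Proposition 6.2** *Let $\theta\in\mathbb R$ and $\mu_0>0$. Suppose that $\ln D_i(\mu)=\theta$ has at least $N\ge1$ solutions in the interval $|\mu/\mu_0-1|\le1/(15\sqrt n)$. Then $|\ln D_i(\mu)-\theta|\le3\cdot2^{-N}$ throughout this interval.*

**Proof.** Put $\nu=\mu/\mu_0-1$, $\xi=x/x(\mu_0)-e$ and $\zeta=z/z(\mu_0)-e$. The linear constraints say that $\xi$ and $\zeta$ lie in two complementary orthogonal subspaces. Let $\Pi$ be the orthogonal projector onto the first. In terms of $g=\xi+\zeta$, the equation $xz=\mu e$ becomes
$$g=\nu e-(\Pi g)\,(g-\Pi g).$$
For complex $g$, the componentwise product on the right has norm at most $\|g\|^2/2$, and its derivative has norm at most $\|g\|$. For complex $|\nu|\le\varrho:=1/(3\sqrt n)$, the right-hand side is therefore a contraction of the ball $\|g\|\le1/2$. Its fixed point is holomorphic in $\nu$ and gives the central path for real $\nu$.

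It follows that $\ln D_i-\theta$ extends to this disc and differs from its value at $\nu=0$ by at most $2\ln2$. Since it has a zero, its modulus is at most $4\ln2<3$. Divide it by the Blaschke factors of $N$ of its zeros in $|\nu|\le\varrho/5$, and apply the maximum principle. On $|\nu|\le\varrho/5$, each factor has modulus at most $(2/5)/(1-1/25)<1/2$, which gives the result. $\square$

This suggests drawing the threshold at random, once, before the IPM starts. Let
$$J_\theta(\mu)=\{i:\ln D_i(\mu)<\theta\}.$$
Part (a) below is the continuous form of the counting argument in Karmarkar's partial updating scheme [8].

**Proposition 6.3** *(a) If $\theta$ is uniformly distributed on $[-1,1]$, the expected number of changes of $J_\theta$ on $[\mu_1,\mu_0]$ is at most $\frac n2\ln(\mu_0/\mu_1)$.*

*(b) For all integers $k\ge1$ and $n\ge17k$, there is an LP with $m=2$ and an interval with $\mu_0/\mu_1=2^{20k}$ on which $J_\theta$ has at least $\frac n{15}\ln(\mu_0/\mu_1)$ changes, for every $\theta\in[-1,1]$.*

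**Proof.** (a) Let a dot denote differentiation with respect to $\ln\mu$. The vectors $\dot x/x$ and $\dot z/z$ have sum $e$. They are orthogonal, because $\dot x^T\dot z=0$ and $xz=\mu e$. Their difference, which is the derivative of $\ln D$, thus has 2-norm $\sqrt n$ and 1-norm at most $n$. The integral over $\theta$ of the number of solutions of $\ln D_i=\theta$ is the total variation of $\ln D_i$. For almost every $\theta$, each solution is a simple crossing. Summing over $i$ and dividing by the length of $[-1,1]$ gives the bound.

(b) Put $N=n-k\ge16k$ and $h_j=1024^j$ for $1\le j\le k$. Minimize $y_2$ subject to $N$ copies of $y_1\ge0$ and the constraints
$$y_2\ge\lambda_j:=Nh_j(y_1-h_j/32),\qquad1\le j\le k.$$
On the central path, the numbers $\pi_j=\mu/(y_2-\lambda_j)$ sum to one, and $\mu=y_1\bar h$ with $\bar h=\sum_j\pi_jh_j$. In particular, $y_1$ takes all positive values. For each of the $N$ copies, the diagonal entry of $D$ is $y_1/\bar h$.

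Suppose $h_j/8\le y_1\le8h_j$. From $\lambda_j-\lambda_i=N(h_j-h_i)\big(y_1-(h_i+h_j)/32\big)$ we get
$$\lambda_j-\lambda_i\ge Nh_i^2/100\quad(i>j),\qquad\lambda_j-\lambda_i\ge Nh_jy_1/4\quad(i<j).$$
For $i\ne j$, we also have $\pi_i\le y_1\bar h/(\lambda_j-\lambda_i)$. The first estimate then gives $\sum_{i>j}\pi_ih_i\le2\bar h/N$, so $\bar h\le2h_j$. The second gives $\sum_{i<j}\pi_i\le8k/N\le1/2$, so $\bar h\ge h_j/2$.

When $y_1=h_j/8$, the $N$ entries of $D$ are therefore at most $1/4$, and $\mu\in[h_j^2/16,\,h_j^2/4]$. When $y_1=8h_j$, they are at least $4$, and $\mu\in[4h_j^2,\,16h_j^2]$. These $2k$ ranges of $\mu$ are disjoint, alternate between the two types, and lie in an interval of ratio $2^{20k}$. The number of changes is thus at least $(2k-1)N\ge\frac{16}{17}kn$, while $\ln(\mu_0/\mu_1)\le14k$. $\square$

## 7 Conclusions

We have shown that, in the worst case, the partition defining the reduced augmented system changes $2^{\Theta(n)}$ times along the exact central path, even for entries with $O(\log n)$ bits. The reason is that a short segment of the path can evaluate an arbitrary arithmetic circuit. The same fact makes exact questions about the partition computationally hard, although the path is easy to follow approximately. Such behaviour is confined to a very narrow band around the threshold, and a random threshold reduces the expected number of changes to $O(n\ln(\mu_0/\mu_1))$.

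Two questions remain open: (a) whether LPs with small data can have $2^{\Omega(n)}$ distinct partitions, where we obtain $2^{\Omega(\sqrt n)}$; and (b) whether exponentially many changes can occur for the fixed threshold when $A$ is a network matrix.
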